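# Byzantine Kemeny Voting with Near-Optimal Communication for a Constant Fraction of Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ nodes in a synchronous network ranks $m$ candidates, and up to $t<n/3$ of the nodes are Byzantine. The correct nodes must agree on a ranking that approximates their Kemeny median. Melnyk, Wang and Wattenhofer showed that for even $n$ no deterministic protocol beats the ratio $k/(k-2)$, where $k=n/t$. When a constant fraction of the nodes is Byzantine, the known ways of reaching this ratio use $\Omega(n^2m\log m)$ bits.

We give a deterministic protocol without cryptography that attains the ratio $k/(k-2)$ exactly, using $k^{O(1)}(nm+n^2)\log^6(nm)$ bits and $k^{O(1)}n$ rounds. Local computation is not restricted. For constant $k$ the communication is optimal up to logarithmic factors among protocols with polynomially many rounds: the whole election costs about as much as agreement on one ranking. The protocol also satisfies Pareto-Validity when $m<k$, which is exactly when this is possible.

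The proof has two parts. We show that the nodes can deterministically agree on a small representative sample of their inputs. We then show that such a sample, together with a recount of $O(k)$ pairs of candidates, gives the optimal ratio with no loss from sampling.

## 1 Introduction

In an ordinary election every ballot travels once, from the voter to the office that counts it. If $n$ voters rank $m$ candidates, this takes about $nm\log m$ bits. When no office can be trusted, the natural remedy is to let every voter count. Every ballot is then delivered to everybody, and the cost grows by a factor of $n$.

Melnyk, Wang and Wattenhofer [19] asked how good the outcome can be when $t$ of the voters are Byzantine. They measured a ranking by its total distance to the rankings of the correct voters, and found the barrier $k/(k-2)$ for the approximation ratio, where $k=n/t$. They also sought to reach this barrier without the expense of agreeing on all ballots. Their algorithm nevertheless begins by sending every ranking to every node.

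This step looks hard to avoid. Any node that summarizes ballots for others may lie, and any small set of voters chosen to represent the rest may be entirely Byzantine. Moreover, the ratio $k/(k-2)$ leaves no room for error. With two candidates, losing a single correct ballot can already violate it.

We show that the factor $n$ can be saved all the same. For a constant fraction of Byzantine nodes, up to the full threshold $t<n/3$, the best possible ratio costs only polylogarithmically more than agreeing on one ranking. The table compares deterministic synchronous protocols without cryptography in this regime.

| Protocol | Guarantee | Bits |
|---|---|---|
| Melnyk et al., as stated in [19] | ratio $k/(k-2)$ | $O(n^3m\log m)$ |
| Broadcast all rankings using [6], then take a median | ratio $k/(k-2)$ | $O(n^2m\log m+n^3\log n)$ |
| One agreement on a ranking [6] | preserves a unanimous input | $O(nm\log m+n^2\log n)$ |
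| **This paper** | ratio $k/(k-2)$ | $O((nm+n^2)\log^6(nm))$ |

In Section 4 we solve a problem that does not depend on the voting rule. The nodes agree on a short list of ballots whose statistics are close to those of a full profile containing every correct ballot.

Section 5 removes the remaining sampling error for the Kemeny rule. We prove that the median of the sample can miss the optimal ratio only in an election that is almost tied on almost all of its contested pairs. If there are many contested pairs, a compromise ranking meets the ratio with room to spare. If there are few, the nodes can afford to recount them exactly. The same section contains the matching lower bounds.

## 2 Background and Motivation

There are $n$ nodes, connected by pairwise authenticated channels, which communicate in synchronous rounds. A set $B$ of at most $t$ nodes is Byzantine, where $1\le t<n/3$, and we write $k=n/t>3$. Byzantine nodes know all inputs and have unlimited computing power. Our protocols are deterministic and correct in every execution, so $B$ may also be chosen adaptively. As in [19], we count communication and allow local computations such as finding a Kemeny median.

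The Kendall distance $\tau(\sigma,\pi)$ is the number of pairs of candidates that the rankings $\sigma$ and $\pi$ order differently. For a list $\mathcal P$ of rankings, let $\tau(\sigma,\mathcal P)=\sum_{r\in\mathcal P}\tau(\sigma,r)$. A minimizer is a *Kemeny median* of $\mathcal P$. Let $\mathcal H$ be the list of inputs of the correct nodes. These nodes must output a common ranking $\sigma$, for which we consider three requirements.

- **All-Same-Validity:** if all correct inputs are equal, then $\sigma$ is this input.
- **Pareto-Validity:** if all correct nodes rank $c\succ c'$, then so does $\sigma$.
- **Ratio $\alpha$:** $\tau(\sigma,\mathcal H)\le\alpha\,\tau(\pi,\mathcal H)$ for every ranking $\pi$.

No protocol can stop Byzantine nodes from casting ballots of their choice. The following definition allows them this much influence, and only $\delta$ more.

**Definition 1 (Sample).** Let the inputs belong to a set $\mathcal X$ of $L$-bit strings, and let $\Phi$ be a nonempty family of *tests* $\varphi:\mathcal X\to\{0,1\}$. A *completion* is a vector $(y_1,\dots,y_n)\in\mathcal X^n$ in which $y_v$ is the input of $v$ for every correct $v$. For a list $S$ of elements of $\mathcal X$, let $\varphi(S)$ be the average of $\varphi$ over $S$. The list is a *$\delta$-sample* if there is one completion such that
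$$\Big|\varphi(S)-\frac1n\sum_v\varphi(y_v)\Big|\le\delta\qquad\text{for all }\varphi\in\Phi .$$

Our protocols have a *fixed schedule*: the length of the message from $u$ to $v$ in each round is known in advance. Unused slots are padded, and missing or malformed values are replaced by defaults. The cost bounds therefore hold even when a group with too many Byzantine members runs a protocol.

Call a group of nodes *good* if fewer than a third of its members are Byzantine, and *bad* otherwise. We use three standard tools.

**Fact 1 (Agreement [3, 6, 8]).** A good group of $s$ nodes can deterministically agree on a $\lambda$-bit string, with All-Same-Validity, in $O(s)$ rounds and with $O(s\lambda+s^2\log s)$ bits. After padding, the protocol has a fixed schedule.

**Fact 2 (Handover).** Let $I\subseteq J$ be groups, with $J$ good. In $O(|J|)$ rounds and with $O(|J|\lambda+|J|^2\log|J|)$ bits, the correct nodes of $J$ can obtain a common $\lambda$-bit string. If $I$ is good and its correct nodes hold the same string, this is the string obtained.

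For the handover, encode the string with a Reed–Solomon code of length $|I|$ and dimension $\lceil|I|/3\rceil$. This code corrects any number of errors below $|I|/3$. The $i$-th node of $I$ sends the $i$-th symbol to all of $J$. The nodes of $J$ decode and apply Fact 1.

**Fact 3 (Committees; see [16]).** For $0<\gamma\le1/2$ there is an $s=\gamma^{-O(1)}$ with the following property. For every $n$ there are committees $Q_1,\dots,Q_n$ of $s$ seats each, such that every node occupies $s$ seats in total. Moreover, for every set $Y$ of nodes, the share of seats held by $Y$ is within $1/100$ of $|Y|/n$ in all but $\gamma n$ committees.

To obtain them, take the neighborhoods in a regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\sqrt\gamma/50$, and apply Chebyshev's inequality. A node with several seats acts separately for each of them.

## 3 Related Work

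Pease, Shostak and Lamport [20] introduced interactive consistency, in which the nodes agree on a vector containing every correct input, and established the threshold $t<n/3$. Deterministic agreement needs $t+1$ rounds [12] and $\Omega(t^2)$ messages [7, 10]. Binary agreement with $O(n^2)$ bits is due to Berman, Garay and Perry [3] and to Coan and Welch [8]. Chen [6] extended it to long values.

Chauhan and Garg [5] studied elections with Byzantine voters. Our starting point is [19], from which we take the problem, Pareto-Validity and the lower bound on the ratio. The March 2018 version of that paper claims Pareto-Validity for all $m$ and all $t<n/3$. Its Lemma 1 excludes only cycles of length three, however, and longer cycles make the claim fail for $m\ge k$. This obstruction is classical in social choice [14], and Wood, Mendes and Pulaj [21] develop it for distributed systems. We use none of the upper bounds of [19].

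The closest work on communication concerns convex agreement. Ghinea, Liu-Zhang and Wattenhofer [13] solve it for long $L$-bit integers with $O(nL)$ bits. Dufay, Ghinea and Paramonov [11] obtain $O(nL\log n)$ bits for long inputs in finite convexity spaces of constant Helly number. Both use cryptographic hash functions, and the latter needs a constant gap to the optimal resilience. Convex validity does not control how often opinions occur. For example, the ranking of a lone correct dissenter satisfies Pareto-Validity but can have ratio $n-t-1$. Generic secure computation [9] evaluates large circuits with polylogarithmic overhead when $t<(1/3-\varepsilon)n$, but no small circuits for the Kemeny median are known.

Several of our techniques are borrowed.

- Repeated merging and thinning of samples comes from computational geometry and streaming [1, 18].
- Simulating nodes by committees goes back to Bracha [4], and hierarchies of committees appear in [11, 17].
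- Removing two participants who contradict each other is the player elimination of Hirt, Maurer and Przydatek [15].
- The recursion in Appendix A, over groups of which one must be good, follows the pattern of [3, 8].
- Comparing a median with the voters' own rankings, as in Lemma 6, is familiar from rank aggregation [2].

## 4 A Deterministic Algorithm for Representative Samples

Throughout this section $0<\delta\le1/2$. We first compute a sample when only a small fraction of the nodes is Byzantine. Afterwards we raise the resilience to $t<n/3$.

### 4.1 Few Byzantine Nodes

Arrange the nodes as the leaves of a balanced binary tree of height $h=\lceil\log_2n\rceil$. We identify each vertex of the tree with the group of leaves below it. All lists will have length
$$z=\lceil 2h^2\delta^{-2}\ln(4|\Phi|)\rceil .$$

For two such lists $S_1,S_2$ and a weight $w\in[0,1]$, there is a list $S$ of length $z$ with
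$$|\varphi(S)-w\varphi(S_1)-(1-w)\varphi(S_2)|\le\frac{\delta}{2h}\qquad\text{for all }\varphi\in\Phi. \tag{1}$$
Indeed, choose the entries independently, taking the $i$-th entry of $S_1$ with probability $w$ and that of $S_2$ otherwise. By Hoeffding's inequality, a given test violates (1) with probability at most $2e^{-z\delta^2/(2h^2)}\le1/(2|\Phi|)$. Let $\operatorname{merge}(S_1,S_2,w)$ be the lexicographically first list satisfying (1).

> **Algorithm 1: Sampling with few Byzantine nodes**
>
> 1. Each leaf starts with $z$ copies of its input.
> 2. Process the tree from the bottom up, handling the groups of one level in parallel. For a group $I$ with children $I_1,I_2$:
>    - hand over the lists of $I_1$ and $I_2$ to $I$, obtaining $S_1$ and $S_2$;
>    - let the list of $I$ be $\operatorname{merge}(S_1,S_2,|I_1|/|I|)$.
> 3. Return the list of the root.

**Lemma 1.** *If at most $\delta n/6$ nodes are Byzantine, all correct nodes return the same list, and it satisfies the inequality of Definition 1 for every completion. Algorithm 1 takes $O(n)$ rounds and $O(M)$ bits, where $M=nzL\log n+n^2\log n$.*

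*Proof.* The root is good. Consider the bad groups all of whose proper ancestors are good. They are disjoint and contain all Byzantine nodes. At least a third of each is Byzantine, so together they contain at most $\delta n/2$ nodes.

Cut the tree at these groups, and assign to each of them the list that its parent obtained in the handover. Every other group of the remaining tree is good. By Fact 2, its correct members hold a common list, which reaches its parent unchanged.

Apply (1) on at most $h$ levels. The value of a test at the root is then within $\delta/2$ of its average over the leaves of the cut tree, weighted by group size. Except for a total weight of at most $\delta/2$, these leaves are correct nodes holding copies of their own inputs. This proves the accuracy.

A level with groups of size $O(n/2^i)$ takes $O(n/2^i)$ rounds and $O(nzL+2^{-i}n^2\log n)$ bits. Summing over the levels gives the cost. ∎

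### 4.2 Optimal Resilience

We now let committee $Q_v$ play the part of node $v$ in Algorithm 1. Most committees have a correct majority, but their Byzantine share may exceed a third. They therefore need outside help to settle internal disagreements.

**Definition 2 (Board).** A *board* is a protocol in which every node posts an entry and all correct nodes obtain the same vector of $n$ entries. It has *error at most $\eta$* if, in every call, this vector misstates the entries of at most $\eta n$ correct nodes.

Take committees from Fact 3 with $\gamma=\delta/18$. Set $R=\lceil s/\gamma\rceil$ and $\eta=\gamma/(2Rs)$. Initially all seats are active, and removed seats are ignored from then on. Majorities are taken bit by bit, with ties resolved as $0$.

> **Algorithm 2: Sampling for $t<n/3$**
>
> Make $R$ attempts, each consisting of Steps 1–3.
>
> 1. *Simulation.* Simulate Algorithm 1 from the start. First, node $v$ sends its input to the seats of $Q_v$. In each simulated round, every seat of $Q_u$ sends every seat of $Q_v$ the message from $u$ to $v$, computed from its own copy of the state of $u$. The recipient takes the majority over $Q_u$.
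>
>    After the input delivery and after each simulated round, every seat holds a string describing what its simulated node has just received. The committee reconciles these strings:
>    - Every seat sends its string to all seats of the committee, and adopts the majority of the strings it gets.
>    - Every seat echoes all strings it got to all seats of the committee.
>    - If seat $j$ echoes a bit $y$ for seat $i$, while $i$ sent $1-y$ directly to seat $o$, then $o$ records an *alarm*. The alarm consists of $i$, $j$, $y$ and the position of the bit in the attempt.
> 2. *Alarms.* Every seat posts its first alarm of this attempt, if any, on the board. For each committee with a well-formed posted alarm, select the first one.
> 3. *Removal.* For the selected alarm, $i$ posts the bit $y_i$ that it sent, and $j$ posts the bit $y_j$ that it echoed. If $y_j\ne y$, remove $o$ and $j$. Otherwise, if $y_i=y$, remove $o$ and $i$. Otherwise remove $i$ and $j$.
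>
> Choose the first attempt in which at most $\gamma n$ committees had a selected alarm. Each seat of $Q_v$ that was active in this attempt encodes its resulting list as in Fact 2, with length $n$, and sends the $v$-th symbol to all nodes. Every node takes the majority for each committee and decodes. Finally, the nodes apply Fact 1 to the decoded lists.

**Lemma 2.** *Let $t<n/3$. With any board, all correct nodes return the same list in Algorithm 2. If the board has error at most $\eta$, this list is a $\delta$-sample. The algorithm calls the board $2R$ times, with entries of $\delta^{-O(1)}\log M$ bits. Apart from these calls it uses $\delta^{-O(1)}n$ rounds and $\delta^{-O(1)}M$ bits. The numbers $R$ and $\eta$ depend only on $\delta$.*

*Proof.* The board gives everybody the same vector, so all correct nodes agree on the active seats. Each selected alarm removes at least one of the $sn$ seats. Hence some attempt has at most $sn/R\le\gamma n$ selected alarms. The final use of Fact 1 guarantees a common output.

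Now suppose that the board has error at most $\eta$. Call a committee *sound* if

- it starts with a strict majority of correct seats,
- no entry of a correct member is ever misstated, and
- it has no selected alarm in the chosen attempt.

The first condition excludes at most $\gamma n$ committees by Fact 3. The second excludes at most $2R\cdot\eta n\cdot s=\gamma n$, and the third at most $\gamma n$. Thus at most $\delta n/6$ committees are unsound.

In a sound committee, every removal includes a Byzantine seat. Indeed, if $o$ and $j$ are correct, then $y_j=y$. If $o$ and $i$ are correct, then $y_i=1-y$. If $i$ and $j$ are correct, then $y_i=y_j$. These statements rule out the three respective cases, also when seats coincide. A sound committee therefore keeps its strict correct majority.

Consider the chosen attempt. No correct seat of a sound committee records an alarm. Since correct seats echo faithfully, they all get the same strings in every reconciliation, and so they maintain the same simulated state. A message from one sound committee to another survives both majority votes. Likewise, a sound committee $Q_v$ adopts the input of $v$ whenever $v$ is correct.

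The sound committees thus behave as the correct nodes in an execution of Algorithm 1. By Lemma 1 they obtain the same list, and it is accurate for every completion of their adopted inputs. One such completion contains the inputs of all correct real nodes, so the list is a $\delta$-sample. Fewer than $n/3$ committees are unsound, so every correct node decodes this list, and Fact 1 preserves it.

In each attempt, a simulated round costs a constant number of rounds and a simulated bit costs $O(s^3)$ bits. A node posts at most $s$ alarms of $O(\log(sM))$ bits each. The cost bounds follow. ∎

The board only carries short entries, however long the inputs are. Running $n$ separate broadcasts would implement it, at the price of a cubic term. Appendix A avoids this term by applying Lemma 2 recursively.

**Lemma 3.** *For $t<n/3$ there is a deterministic board with error $0$ for $\ell$-bit entries that takes $O(n)$ rounds and $O(\ell n^2\log^5n)$ bits.*

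Lemmas 2 and 3 together give the result of this section.

**Theorem 1.** *Let $t<n/3$ and $0<\delta\le1/2$. For any family $\Phi$ of tests on $L$-bit inputs, the correct nodes can deterministically agree on a $\delta$-sample of length $O(\delta^{-2}\log^2n\,\log(2|\Phi|))$. This takes $\delta^{-O(1)}n$ rounds and*
$$\delta^{-O(1)}\Big(nL\log^3n\,\log(2|\Phi|)+n^2\log^5n\,\log\big(nL\log(2|\Phi|)\big)\Big)$$
*bits.*

## 5 Kemeny Median from a Sample

A Kemeny median of the sample may get close pairs wrong, and so it need not have ratio $k/(k-2)$. In this section we determine when this happens and repair the output in those cases.

### 5.1 Setting

Write
$$\beta=\frac tn=\frac1k,\qquad \rho=\frac k{k-2}=\frac1{1-2\beta}<3 .$$

We may assume that $|B|=t$. Otherwise, regard some correct nodes as Byzantine nodes that happen to follow the protocol. If $\tau(\sigma,\mathcal H')\le\rho\,\tau(\pi,\mathcal H')$ holds for every choice $\mathcal H'$ of $n-t$ correct nodes, summing over the choices gives the same inequality for $\mathcal H$.

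Fix a completion $(r_1,\dots,r_n)$. For a ranking $\sigma$ and an unordered pair $e$ of candidates, let $a_e(\sigma)$ be the number of correct nodes $v$ for which $r_v$ disagrees with $\sigma$ on $e$, divided by $n$. Define $b_e(\sigma)$ in the same way for Byzantine nodes, and let $p_e(\sigma)=a_e(\sigma)+b_e(\sigma)$. We omit $\sigma$ when it is clear.

Let $D=D(\sigma,\pi)$ be the set of pairs on which $\sigma$ and $\pi$ differ. Then $a_e(\pi)=1-\beta-a_e(\sigma)$ on $D$, and $a_e(\pi)=a_e(\sigma)$ elsewhere. Since $\rho(1-\beta)=(\rho+1)/2$, we obtain
$$\frac{\tau(\sigma,\mathcal H)-\rho\,\tau(\pi,\mathcal H)}n=(\rho+1)\sum_{e\in D}\Big(a_e(\sigma)-\frac12\Big)-(\rho-1)\sum_{e\notin D}a_e(\sigma). \tag{2}$$
We say that $\pi$ *refutes* $\sigma$ if this quantity is positive. Our goal is a ranking that cannot be refuted. It is easy to find one if a whole completion is known.

**Lemma 4.** *A Kemeny median $\sigma$ of a completion cannot be refuted. If $m<k$, it also satisfies Pareto-Validity.*

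*Proof.* Optimality gives $\sum_{e\in D(\sigma,\pi)}(p_e-1/2)\le0$ for every $\pi$. As $a_e\le p_e$, the right side of (2) is not positive.

Let $w(x,y)$ be the fraction of the completion that ranks $x\succ y$. Suppose that all correct nodes rank $x\succ y$, while $\sigma$ ranks $y\succ x$. Consider moving $x$ directly above $y$, or moving $y$ directly below $x$. The two resulting changes in average distance to the completion add up to
$$2\big(2w(y,x)-1\big)+2\sum_c\big(w(y,c)+w(c,x)-1\big),$$
where $c$ runs over the candidates between $y$ and $x$. By transitivity, $w(y,c)+w(c,x)-1\le w(y,x)\le\beta$. The displayed quantity is therefore at most $2(m\beta-1)<0$. One of the two moves improves $\sigma$, a contradiction. ∎

### 5.2 Lower Bounds

The next theorem collects the limits against which our protocol should be measured. Part (a) is from [19], and part (b) is the cyclic obstruction of [14, 21].

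**Theorem 2.** *Consider a deterministic protocol for agreement on rankings of $m\ge2$ candidates that tolerates $t$ Byzantine nodes.*

*(a) If $n$ is even, it cannot guarantee a ratio below $k/(k-2)$.*

*(b) If $m\ge k$, it cannot guarantee Pareto-Validity.*

*(c) If it guarantees a finite ratio and takes at most $N$ rounds, then the correct nodes send $\Omega\big(t^2+tm\log m/\log(nN)\big)$ bits in some execution.*

*Proof.* An execution in which everybody follows the protocol is consistent with any $t$ nodes being Byzantine.

(a) Take two rankings that differ by one adjacent swap, and give each to half of the nodes. On the swapped pair, the output disagrees with one half. Declare $t$ nodes of the other half Byzantine. The output has cost at least $n/2$, while the optimum is at most $n/2-t$.

(b) Split the nodes into $m$ classes of size at most $t$. Class $i$ ranks $c_i\succ c_{i+1}\succ\dots\succ c_{i-1}$, with indices modulo $m$. The output violates $c_{i-1}\succ c_i$ for some $i$. Every node outside class $i$ holds this preference, so declare class $i$ Byzantine.

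(c) A finite ratio implies All-Same-Validity, which requires $\Omega(t^2)$ messages [7, 10]. This settles $m=2$, so let $m\ge3$. Give $t$ nodes a fixed input, give all others the ranking $r$, and let everybody follow the protocol. Since the $t$ nodes could be Byzantine, the others output $r$. By agreement, so do the $t$ nodes.

Each of these $t$ nodes therefore has $m!$ different views as $r$ varies. A view with at most $y$ received bits is described by at most $y$ triples of round, sender and bit. There are at most $(2nN+1)^y$ such views. For at least half of all $r$, the node thus receives at least $\log(m!/2)/\log(2nN+1)$ bits. Summing over the $t$ nodes and averaging over $r$ proves the claim. ∎

### 5.3 Algorithm for the Optimal Ratio

Set
$$q=\lceil160k^2\rceil,\qquad \xi=10^{-8}k^{-4},\qquad \delta=\frac{\xi^2}{4k}.$$
The tests in $\Phi$ are the conjunctions of $q$ comparisons of the form $c\succ c'$. Repetitions are allowed, so single comparisons are tests too. We have $|\Phi|\le m^{2q}$.

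Let $S$ be a $\delta$-sample, and from now on use the completion that witnesses this. Let $\hat p_e(\sigma)$ be the fraction of $S$ that disagrees with $\sigma$ on $e$. Then $|\hat p_e-p_e|\le\delta$. Since $b_e\le\beta<1/3$,
$$\hat p_e(\sigma)\ge\tfrac5{12}\quad\Longrightarrow\quad a_e(\sigma)\ge\tfrac1{13}. \tag{3}$$
The set of *contested pairs* is
$$T=\{e:\ |\hat p_e-\tfrac12|\le\tfrac1{12}\}.$$
Neither $|\hat p_e-1/2|$ nor $T$ depends on $\sigma$.

If $T\neq\emptyset$, let $\alpha(r,\sigma)$ be the fraction of the pairs in $T$ on which $r$ and $\sigma$ agree. Define
$$G(\sigma)=\sum_e\big(\hat p_e(\sigma)-\tfrac12\big)_+,\qquad \kappa(\sigma)=\frac1{|S|}\sum_{r\in S}\alpha(r,\sigma)^q,$$
where $x_+=\max(x,0)$.

**Definition 3 (Compromise).** A ranking $\sigma$ is a *compromise* if $T\ne\emptyset$, $G(\sigma)\le4\xi|T|$ and $\kappa(\sigma)\le\beta/3$.

The bound on $G$ says that $\sigma$ hardly contradicts any majority. The bound on $\kappa$ says that no $t$ voters get their way on nearly all contested pairs. In particular, the Byzantine voters do not.

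> **Algorithm 3: Kemeny voting for $t<n/3$**
>
> Use the board of Lemma 3, and resolve all choices lexicographically.
>
> 1. If $m<k$, post all rankings and return a Kemeny median of the posted rankings.
> 2. Agree on a $\delta$-sample $S$ using Theorem 1. Compute $T$ and a Kemeny median $\sigma_0$ of $S$.
> 3. If a compromise exists, return one.
> 4. If $1\le|T|<15k$ and $\sum_{e\in T}|\hat p_e-1/2|\le15k\xi$, hold a *recount*. Every node posts its preferences on the pairs in $T$. Among the rankings that agree with $\sigma_0$ outside $T$, return one with the fewest disagreements with the posted preferences.
> 5. Otherwise return $\sigma_0$.

**Theorem 3.** *Let $1\le t<n/3$, $k=n/t$ and $m\ge2$. In the synchronous model with unrestricted local computation, Algorithm 3 lets the correct nodes agree on a ranking with ratio $k/(k-2)$. If $m<k$, this ranking satisfies Pareto-Validity. The algorithm takes $k^{O(1)}n$ rounds and $k^{O(1)}(nm+n^2)\log^6(nm)$ bits.*

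The proof rests on three lemmas. The first one justifies Step 3.

**Lemma 5.** *A compromise $\sigma$ cannot be refuted.*

*Proof.* Fix $\pi$ and consider the terms of (2). A pair in $D$ contributes
$$(\rho+1)(p_e-\tfrac12-b_e)\le4(p_e-\tfrac12)_+-2b_e .$$
A pair outside $D$ contributes at most $0$. If it is contested, then by (3) and $\rho-1\ge2\beta\ge2b_e$ it contributes at most $-\frac2{13}b_e$. So (2) is at most
$$4\sum_e(p_e-\tfrac12)_+-\frac2{13}\sum_{e\in T}b_e. \tag{4}$$

On $T$ we have $(p_e-\frac12)_+\le(\hat p_e-\frac12)_++\delta$. Outside $T$ we have $|\hat p_e-\frac12|>\frac1{12}>\delta$, and hence $(p_e-\frac12)_+\le2(\hat p_e-\frac12)_+$. The first sum in (4) is thus at most $2G(\sigma)+\delta|T|\le9\xi|T|$.

The function $r\mapsto\alpha(r,\sigma)^q$ is an average of tests, one for each $q$-tuple of contested pairs. With $\alpha_v=\alpha(r_v,\sigma)$, it follows that $\frac1n\sum_v\alpha_v^q\le\kappa(\sigma)+\delta\le\beta/2$. Using $1-x\ge(1-x^q)/q$ on $[0,1]$, we get
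$$\sum_{e\in T}b_e=\frac{|T|}n\sum_{v\in B}(1-\alpha_v)\ge\frac{|T|}{nq}\sum_{v\in B}(1-\alpha_v^q)\ge\frac{\beta|T|}{2q}.$$
Therefore (4) is at most $|T|\big(36\xi-\frac1{13kq}\big)$, which is negative because $q\le161k^2$. ∎

Next we describe the elections in which an almost optimal ranking can be refuted. Call $\sigma$ *$\theta$-stable* if
$$\sum_{e\in D(\sigma,\pi)}\big(p_e(\sigma)-\tfrac12\big)\le\theta\,\tau(\sigma,\pi)\qquad\text{for every ranking }\pi .$$
The sample median $\sigma_0$ is $\delta$-stable, since the corresponding sums with $\hat p_e$ are at most $0$.

**Lemma 6.** *Let $\delta\le\theta\le1/(100k)$ and $\varepsilon=2\sqrt{k\theta}$. Suppose that $\sigma$ is $\theta$-stable and that $\pi$ refutes $\sigma$. Let $D=D(\sigma,\pi)$ and $d=|D|$. Then:*

*(i) $\sum_{e\in D}a_e(\sigma)>d/2$;*

*(ii) $\sum_{e\in D}|\hat p_e-1/2|\le\varepsilon d$;*

*(iii) at most $\varepsilon d$ pairs outside $D$ have $\hat p_e(\sigma)\ge5/12$.*

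*In particular, $|D\setminus T|\le12\varepsilon d$ and $|T\setminus D|\le\varepsilon d$.*

*Proof.* Let $A=\sum_{e\in D}a_e$ and $Z=\sum_{e\notin D}a_e$. Since $(\rho-1)/(\rho+1)\ge\beta$, equation (2) gives $A-d/2>\beta Z\ge0$. This proves (i). Stability against $\pi$ gives $A+\sum_{e\in D}b_e\le d/2+\theta d$. Consequently,
$$\sum_{e\in D}b_e\le\theta d,\qquad Z\le k\theta d,\qquad A+Z\le d. \tag{5}$$
By (3), the number of pairs in (iii) is at most $13Z\le13k\theta d\le\varepsilon d$.

So far we know that the pairs in $D$ are tied on average. To see that most of them are nearly tied individually, apply stability against the ranking $r_v$ of each correct node. Summing over $v$ and dividing by $n$ yields
$$\sum_ea_e(p_e-\tfrac12)\le\theta(A+Z)\le\theta d .$$
The pairs outside $D$ contribute at least $-Z/2$ to the left side. For a pair in $D$,
$$a_e(p_e-\tfrac12)\ge a_e(a_e-\tfrac12)=(a_e-\tfrac12)^2+\tfrac12(a_e-\tfrac12).$$
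The linear terms have a positive sum by (i). Hence
$$\sum_{e\in D}(a_e-\tfrac12)^2\le\theta d+Z/2\le k\theta d .$$
By Cauchy–Schwarz, $\sum_{e\in D}|a_e-\frac12|\le\sqrt{k\theta}\,d$. Now use $|\hat p_e-\frac12|\le|a_e-\frac12|+b_e+\delta$ together with (5). The sum in (ii) is at most $(\sqrt{k\theta}+2\theta)d\le\varepsilon d$.

Each pair in $D\setminus T$ contributes more than $1/12$ to (ii), and each pair in $T\setminus D$ is counted in (iii). This gives the last statement. ∎

Thus all rankings between $\sigma$ and $\pi$ are almost equally good for the sample. If there are many of them, they cannot all be close to a large group of voters.

**Lemma 7.** *If $\pi$ refutes $\sigma_0$ and $d=\tau(\sigma_0,\pi)\ge15k$, then a compromise exists.*

*Proof.* Apply Lemma 6 with $\theta=\delta$, so that $\varepsilon=\xi$. In particular $d/2\le|T|\le2d$. Let $\sigma_0,\sigma_1,\dots,\sigma_d=\pi$ be a shortest sequence of adjacent swaps. It reverses each pair of $D=D(\sigma_0,\pi)$ once, and no other pair.

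By (ii), the pairs in $D$ contribute at most $\xi d$ to $G(\sigma_i)$. By (iii), so do the pairs outside $D$. Hence $G(\sigma_i)\le2\xi d\le4\xi|T|$ for every $i$.

Fix any ranking $r$, and let $j$ maximize $\alpha(r,\sigma_j)$. The number of indices $i$ with $|i-j|\le\beta d/20$ is at most $\beta d/10+1\le\beta d/6$. For every other $i$, the rankings $\sigma_i$ and $\sigma_j$ differ on at least
$$\beta d/20-12\xi d\ge\beta d/40$$
contested pairs. By the triangle inequality and the choice of $j$, the ranking $r$ then differs from $\sigma_i$ on at least $\beta d/80\ge\beta|T|/160$ contested pairs. For these $i$,
$$\alpha(r,\sigma_i)^q\le e^{-q\beta/160}\le e^{-k}\le\beta/6,$$
where the last step uses $k>3$.

The average of $\alpha(r,\sigma_i)^q$ over $i=0,\dots,d$ is therefore at most $\beta/3$. Averaging also over $r\in S$, we find an $i$ with $\kappa(\sigma_i)\le\beta/3$. This $\sigma_i$ is a compromise. ∎

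*Proof of Theorem 3.* All decisions depend only on agreed data, so the correct nodes return the same ranking. Lemma 4 covers Step 1, and Lemma 5 covers Step 3.

Suppose that Step 5 returns $\sigma_0$ and that $\pi$ refutes it. There is no compromise, so $d=\tau(\sigma_0,\pi)<15k$ by Lemma 7. By Lemma 6 with $\varepsilon=\xi$, the sets $D$ and $T$ differ in at most $13\xi d<1$ pairs. Hence $D=T$. Now (ii) shows that the condition of Step 4 holds, so Step 5 is not reached. This is a contradiction.

Suppose that Step 4 returns $\sigma$. This ranking differs from $\sigma_0$ only on $T$. Its average distance to $S$ thus exceeds the minimum by at most $2\cdot15k\xi$. For every $\pi\ne\sigma$ this means
$$\sum_{e\in D(\sigma,\pi)}(\hat p_e(\sigma)-\tfrac12)\le15k\xi .$$
As $\tau(\sigma,\pi)\ge1$ and $\delta\le k\xi$, the ranking $\sigma$ is $\theta$-stable for $\theta=16k\xi$.

Assume that $\pi$ refutes $\sigma$, and apply Lemma 6 with $\varepsilon=8\cdot10^{-4}/k$. From $d\le|T|+12\varepsilon d$ we get $d\le2|T|<30k$. Then $13\varepsilon d<1$, and again $D=T$. So $\pi$ was among the rankings considered in the recount, and it is the opposite of $\sigma$ on $T$.

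Each of the $nd$ posted preferences disagrees with exactly one of $\sigma$ and $\pi$. By the choice of $\sigma$, at most $nd/2$ of them disagree with $\sigma$. The board has error $0$, so they include the true preferences of all correct nodes. Hence $\sum_{e\in D}a_e(\sigma)\le d/2$, contradicting (i).

For the cost, apply Theorem 1 with $L=m\lceil\log_2m\rceil$, $\log(2|\Phi|)=O(k^2\log m)$ and $1/\delta=O(k^9)$. Steps 1 and 4 each call the board once, with entries of $O(k\log k)$ bits. ∎

## 6 Discussion and Future Work

For a constant fraction of Byzantine nodes, Theorems 2 and 3 determine the communication cost of deterministic synchronous Kemeny voting up to logarithmic factors, among protocols with polynomially many rounds. In this regime the ratio $k/(k-2)$ is essentially no more expensive than any finite ratio.

The method is not limited to rankings. Apart from Step 1, the analysis uses two properties. The distance is a Hamming distance on a set $\mathcal X\subseteq\{0,1\}^E$, and any two elements at distance $d$ are joined by $d$ single-coordinate changes inside $\mathcal X$. For every such set with $L$-bit names for its elements, the same proof gives ratio $k/(k-2)$ with $k^{O(1)}(nL+n^2)\log^{O(1)}(nL|E|)$ bits. An example is simultaneous voting on many yes/no questions. Theorem 1 also supplies other voting rules with approximate approval counts, position counts and pairwise majorities, all consistent with one completion.

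Several questions remain. Our constants are large, and we do not know whether the factor $k^{O(1)}$ is needed when $t=o(n)$. We have not tried to make Steps 2 and 3 of Algorithm 3 computationally efficient. It would also be interesting to remove the logarithmic overhead, and to extend the result to $t<n/2$ with signatures.

## A Proof of Lemma 3

We split the nodes into a constant number of groups and let each group operate a board. One group is good, but the nodes do not know which. Since Lemma 2 tolerates a small error, it is enough to combine these boards into one that is mostly right. This appendix uses only Facts 1–3 and Lemma 2.

### A.1 Combining Boards

**Lemma 8.** *There are absolute constants $C_1$ and $c$ with the following property. Let $t<n/3$, and let $\eta\in(0,1)$ and $g$ be constants. From $g$ boards, at least one of which has error $0$, one can build a board with error at most $\eta$.*

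*A call with $\ell$-bit entries makes $C_1$ calls to each given board, with entries of at most $\max(\ell,c\log n)$ bits. Different boards are used in parallel. The additional cost is $O(n)$ rounds and $O(n^2\ell+n^2\log^4n)$ bits.*

*Proof.* Let $\zeta=\eta^3/40$, and take committees $Q_u$ from Fact 3 with $\gamma=\zeta/6$. Every node sends its entry directly to all nodes. The following steps are then carried out for each board.

1. Every node posts its entry. Node $u$ *doubts* $v$ if the board's entry for $v$ differs from the one that $u$ received directly. The doubts of $u$ form a vector in $\{0,1\}^n$.
2. Run Algorithm 2 on these vectors, using this board and accuracy $1/200$. The tests are $x\mapsto x_v$ and $x\mapsto x_v\oplus x_w$. Denote their averages over the returned list by $f(v)$ and $\Delta(v,w)$. Note that $\Delta$ satisfies the triangle inequality.
3. Form the *cluster* $W_0=\{v:f(v)\le0.28\}$. While some unclustered node has at least $\eta n/4$ unclustered nodes within $\Delta$-distance $0.14$, take the first such node and make those nodes a new cluster. There are at most $5/\eta$ clusters, and all correct nodes compute the same ones.
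4. The seats of $Q_u$ send their vectors to $u$. Node $u$ *suspects* $v$ if at least a $0.65$ fraction of these seats report doubting $v$. It *approves* a cluster if it suspects at most $\zeta n$ of its members, and it sends its approvals to all nodes.
5. Run one binary agreement for each cluster. A node uses input $1$ if it received more than $n/2$ approvals. The cluster is *accepted* if the result is $1$.

Let $U_j$ be the union of the accepted clusters of board $j$. To assemble the output, go through $j=1,\dots,g$. If $U_j$ contains at least $\eta n/4$ unfilled positions, fill them with the entries from Step 1 of board $j$. Remaining positions get a default entry. All correct nodes obtain the same vector.

*On any board, an accepted cluster contains at most $\zeta n$ correct nodes with misstated entries.* Such nodes are doubted by all correct nodes. For all but $\gamma n$ nodes $u$, the correct share of $Q_u$ exceeds $2/3-0.01>0.65$. Every such correct $u$ suspects all of them. A cluster with more than $\zeta n$ of them therefore gets fewer than $n/3+\gamma n\le n/2$ approvals at each correct node, and it is rejected.

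Call a node *weak* if at least $0.3n$ correct nodes doubt it.

*A cluster without weak nodes is accepted.* Let $v$ be a member. The Byzantine nodes and the correct nodes that doubt $v$ together make up less than a $0.64$ fraction of all nodes. By Fact 3, at most $\gamma n$ correct nodes suspect $v$. Summing over $v$, at most $\gamma n/\zeta=n/6$ correct nodes withhold their approval. Hence more than $n/2$ correct nodes approve.

*On a board with error $0$, the accepted clusters contain all but at most $\eta n/4$ correct nodes.* Here Step 2 returns a $1/200$-sample. Let $N_v$ be the set of nodes that doubt $v$ in its completion. If $v$ is correct, then $N_v\subseteq B$. If $w$ is weak, then $|N_w\setminus B|\ge0.3n$. Thus $f(w)\ge0.295$, and $\Delta(v,w)\ge0.295$ for every correct $v$.

It follows that $W_0$ contains no weak node. Every other cluster has diameter at most $0.28$, so it cannot contain both a correct node and a weak node. All clusters containing a correct node are therefore accepted.

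If $v$ and $v'$ are correct nodes outside $W_0$, then $N_v$ and $N_{v'}$ are subsets of $B$ of size at least $0.275n$. Hence
$$\Delta(v,v')\le2\big(\tfrac13-0.275\big)+0.005<0.14 .$$
So Step 3 cannot stop while $\eta n/4$ correct nodes are unclustered. This proves the third claim.

At most $4/\eta$ boards contribute to the output. They introduce at most $(4/\eta)(5/\eta)\zeta n=\eta n/2$ wrong entries for correct nodes. After a board $j$ with error $0$ has been considered, fewer than $\eta n/4$ positions of $U_j$ are unfilled, and at most $\eta n/4$ correct nodes lie outside $U_j$. The total error is at most $\eta$.

The accuracy in Step 2 is an absolute constant, and there $L=n$ and $|\Phi|\le n^2$. Lemma 2 thus gives $C_1$, $c$ and the stated cost. ∎

### A.2 The Recursion

In *coordinate-wise agreement*, each node holds $K$ bits. The correct nodes must agree on a $K$-bit string that preserves every coordinate on which their inputs coincide. We claim that for $n\ge4$, $K\le n^3$ and fewer than $n/3$ Byzantine nodes, this is possible in $O(n)$ rounds with
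$$F(n,K)\le c_1nK\log^4n+c_2n^2\log^5n \tag{6}$$
bits, for absolute constants $c_1$ and $c_2$. For $n$ below a constant $n_0$, run $K$ binary agreements.

For $n\ge n_0$, run Algorithm 2 with accuracy $1/7$ and the coordinates as tests. Return the coordinate-wise majority of the sample. This preserves unanimous coordinates, since $2/3-1/7>1/2$. By Lemma 2, we need $C_0$ calls to a board with error at most $\eta_0$, where $C_0$ and $\eta_0$ are absolute constants.

To build this board, put $C=C_0C_1$ and split the nodes into $g=4C$ groups of almost equal size. At least one group is good. Each group $I$ operates a board for $\ell$-bit entries as follows.

1. All nodes send their entries to all members of $I$.
2. The group recursively runs coordinate-wise agreement on the $n\ell$ received bits.
3. The group hands over the result to the whole network.

By Fact 2, the result is always common to all correct nodes. If $I$ is good, this board has error $0$. Lemma 8 now supplies a board with error at most $\eta_0$.

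All entries have at most $c_3\log n$ bits, for an absolute constant $c_3$. Choose $n_0$ so large that every group satisfies $4\le|I|\le2n/g$ and $c_3n\log n\le|I|^3$. Each group is called $C$ times. Taking $c_1$ from Lemma 2, we obtain, for some constant $c_4$,
$$F(n,K)\le c_1nK\log^4n+c_4n^2\log^4n+C\sum_IF\big(|I|,\,c_3n\log n\big).$$
We have $\sum_I|I|=n$ and $\sum_I|I|^2\le2n^2/g$. By induction, the last term is at most $(Cc_1c_3+c_2/2)\,n^2\log^5n$. Thus (6) holds if $c_2\ge2(c_4+Cc_1c_3)$ and $c_2$ covers the base cases.

The groups work in parallel. The running time is therefore $O(n)$ rounds plus $C$ consecutive calls on at most $n/(2C)$ nodes, which is $O(n)$ rounds in total.

Finally, to implement a board with error $0$, every node sends its $\ell$-bit entry to all nodes. The nodes then run $\ell$ parallel instances of coordinate-wise agreement with $K=n$, one for each bit position. Every correct node's entry is unanimous among the correct nodes and is therefore preserved. This takes $O(n)$ rounds and $O(\ell n^2\log^5n)$ bits, which proves Lemma 3. ∎
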